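\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\KL}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{A Dual Transport Method for Proving that the Zero-Rate\\ Quantum Stein Exponent Has No Finite-Letter Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zero-rate Stein exponent describes how well two parties can test their joint state when they may send only a sublinear number of bits or qubits. For classical sources of full support, it is the value of one entropic optimal transport problem. For quantum sources, a single-letter formula is known when the alternative is a product state, and it has been open whether one exists in general. In this paper, we prove that none exists. Already for positive definite states on $\C^{10}\otimes\C^{10}$, the exponent is not definable in any o-minimal expansion of the real exponential field. This excludes every expression built from entropies, a bounded number of copies, and optimization over auxiliary systems of bounded dimension. The result is unconditional. It holds for classical and quantum messages, with or without interaction, and at every type I error level in $(0,1)$. The proof starts from a max-min transport problem over the unitary group and dualizes the inner minimization. In the resulting joint maximization, the choice of measurement basis can be made to act as the answer in a nonlocal game.
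\end{abstract}

\section{Introduction}

The Stein exponent is the best rate at which the type II error of a test can decay while its type I error stays below a fixed level. For a tester who holds $n$ copies of a quantum state, equal to $\rho$ under the null hypothesis and to $\sigma$ under the alternative, it is the relative entropy $\KL(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$ \cite{HP,ON}. In a sensor network or a quantum network, however, the data are split between distant parties and communication is scarce. In the \emph{zero-rate} model, Alice and Bob hold the two halves $A^n$ and $B^n$ of the copies, and at least one of them may send only $o(n)$ bits or qubits to the tester.

The classical zero-rate problem was solved by Han \cite{Han} and by Shalaby and Papamarcou \cite{SP}. Let $r$ and $c$ be the marginals of the null distribution, and let $q>0$ be the alternative. The exponent is
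\begin{equation}\label{classical}
\min_{\pi\in\Pi(r,c)}\KL(\pi\|q),\qquad \Pi(r,c):=\{\pi\ge0\mid \pi\mathbf 1=r,\ \pi^\top\mathbf 1=c\}.
\end{equation}
This is an entropy-regularized optimal transport (OT) problem with cost $-\log q_{ij}$. It is called single-letter because it involves only one copy of the source.

The quantum problem was introduced by Sreekumar, Hirche, Cheng and Berta \cite{SHCB}. For a product alternative they proved the formula $\KL(\rho_A\|\sigma_A)+\KL(\rho_B\|\sigma_B)$. For classical messages and more general alternatives they obtained expressions with a limit over the number of copies. They asked whether the exponent is single-letter in general, and showed that the obvious candidate,
\begin{equation}\label{candidate}
\min\{\KL(\hat\rho\|\sigma)\mid \hat\rho_A=\rho_A,\ \hat\rho_B=\rho_B\},
\end{equation}
is not always correct. They also listed the exponent with quantum messages from both parties as an open question. The failure of \eqref{candidate} leaves room for other formulas, for instance one with auxiliary systems or with several copies.

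A natural protocol is to measure blocks of $n$ copies in local orthonormal bases and apply \eqref{classical} to the outcomes. If the bases are the columns $U_i$, $V_j$ of unitary matrices $U$, $V$, this leads to
\begin{equation}\label{maxmin}
G_n(\rho,\sigma):=\max_{U,V}\ \min_{\pi\in\Pi(r,c)}\KL(\pi\|q),\qquad \G(\rho,\sigma):=\sup_{n\ge1}\frac1nG_n(\rho,\sigma),
\end{equation}
where $r_i=U_i^\dagger\rho_A^{\otimes n}U_i$, $c_j=V_j^\dagger\rho_B^{\otimes n}V_j$ and $q_{ij}=(U_i\otimes V_j)^\dagger\sigma^{\otimes n}(U_i\otimes V_j)$. A closely related max-min expression appears in \cite{SHCB}. Problem \eqref{maxmin} maximizes an entropic OT value over Stiefel manifolds, as does the regularized projection robust Wasserstein distance. For the latter, Huang, Ma and Lai \cite{HML} replaced the inner problem by its dual, and so obtained one maximization over the frame and the two potentials together. We borrow this step. It lets us bound \eqref{maxmin} from below by exhibiting one point, without solving a transport problem of exponential size. It also suggests how to construct hard instances.

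\paragraph{Our contributions.} In this paper, we answer the single-letter question of \cite{SHCB} in the negative.
\begin{enumerate}
\item We rewrite \eqref{maxmin} as a maximization over two positive definite matrices. Using this form, we encode a nonlocal game in a pair of positive definite states on $\C^{10}\otimes\C^{10}$.
\item We prove a converse bound for these states that applies to every zero-rate protocol, including interactive protocols with quantum messages.
\item We deduce that no version of the zero-rate exponent has a finite-letter formula (Theorem \ref{thm:main}). In fact, the integers can be defined from the exponent. No complexity-theoretic assumption is used, and the excluded formulas need not be efficiently computable.
\end{enumerate}

Several ingredients come from earlier work. The game is based on the classification of sums of four projections \cite{KRS}. Sums of projections were used to study quantum correlations in \cite{DPP} and to build self-tests of constant size in \cite{MPS}. We also use parallel repetition for games with independent questions \cite{CS,JPY}. Nonlocal games were embedded in multiple access channels in \cite{LALS}. Arguments from logic and real geometry have been used against certain finite-letter expressions in \cite{Agarwal,BW}, and a recent preprint shows that the quantum capacity is uncomputable \cite{QC}. The present problem differs in that no message of positive rate is available to carry the answers of a game, and its classical version has the simple solution \eqref{classical}.

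\medskip\noindent{\bf Organization.} Section \ref{sec:prel} defines finite-letter formulas and describes the game. Section \ref{sec:dual} derives the dual problem and constructs the states. Section \ref{sec:analysis} bounds their exponent from both sides and proves the main theorem. Section \ref{sec:con} lists what remains open. The appendix proves the facts about the game that we use.

\section{Preliminaries on Definability and Nonlocal Games}\label{sec:prel}

Logarithms are natural, and $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Frobenius norms. We write $[\xi]:=\xi\xi^\dagger$ for a vector $\xi$, and $\Phi_m:=m^{-1/2}\sum_{i=1}^m\ket i\ket i$. The fidelity $F(A,B):=\|A^{1/2}B^{1/2}\|_1$ is jointly concave on positive semidefinite matrices. States are identified with the real and imaginary parts of their entries.

\begin{definition}\textbf{(Finite-letter formula)}\label{def:formula}
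An expansion of the real field is \emph{o-minimal} if every subset of $\R$ that is first-order definable in it, with real parameters, is a finite union of points and intervals. A function of states of a fixed dimension has a \emph{finite-letter formula} if its graph is definable in some o-minimal expansion of $\R_{\exp}:=(\R,+,\cdot,<,\exp)$.
\end{definition}

\begin{proposition}[\cite{Wilkie}]
The structure $\R_{\exp}$ is o-minimal.
\end{proposition}

\begin{remark}
In a fixed dimension, the spectral decomposition is described by polynomial equations. Hence matrix logarithms, exponentials and real powers are definable in $\R_{\exp}$, and so are the usual entropies and R\'enyi divergences. Definability is preserved by fixed tensor powers, partial traces, case distinctions and limits in a real parameter. It is also preserved by nested suprema and infima over states, channels and measurements of bounded dimension. Thus Definition \ref{def:formula} covers \eqref{classical}, \eqref{candidate} and each $G_n$. The bounds on the number of copies and on the auxiliary dimensions may depend arbitrarily on the dimension of the source.
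\end{remark}

Our game has questions $x,y\in\{1,2,3,4\}$ and answers $a,b\in\{\pm1\}$. For $z=(x,y,a,b)$ and a parameter $s\in(0,4]$, put
\begin{equation}\label{game}
f_s(z):=\frac{(4a-s)(4b-s)}{64}\in[-1,1],\qquad \iota(z):=\mathbf 1\{x=y,\ a\ne b\}.
\end{equation}

\begin{definition}\textbf{(Strategy)}
An \emph{$N$-round strategy} consists of a finite-dimensional bipartite state and, for each player and each string in $\{1,2,3,4\}^N$, a measurement with outcomes in $\{\pm1\}^N$. The two question strings are independent and uniform. We write $z_i=(x_i,y_i,a_i,b_i)$ for the $i$-th coordinates of the questions and answers.
\end{definition}

A \emph{symmetry} is a self-adjoint unitary operator. The next three lemmas are versions of known results, and Appendix \ref{app} proves them in the form stated here.

\begin{lemma}[Four symmetries, cf.\ \cite{KRS}]\label{lem:four}
Let $s\in(0,4]$. Four symmetries on a nonzero Hilbert space can sum to $sI$ only if $4/s$ is an integer. If $s=4/k$ with $k$ a positive integer, there are four real $k\times k$ symmetries with sum $sI$.
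\end{lemma}

\begin{lemma}[Gap, cf.\ \cite{PSSTW,MPS}]\label{lem:gap}
If $4/s$ is not an integer, there are $\tau\ge1$ and $\gamma\in(0,1]$ such that $\ell:=(f_s+\tau\iota)/(\tau+1)$ satisfies $\E\,\ell(z)\ge\gamma$ for every one-round strategy.
\end{lemma}

\begin{lemma}[Concentration, cf.\ \cite{JPY,IK}]\label{lem:conc}
For $\ell$ and $\gamma$ as in Lemma \ref{lem:gap}, there is $c_0>0$ such that, for all large $N$, every $N$-round strategy satisfies
\[
\Pr\Big[\sum_{i=1}^N\ell(z_i)\le\gamma N/2\Big]\le e^{-c_0N}.
\]
\end{lemma}

\section{A Dual Reformulation and a Family of Testing Problems}\label{sec:dual}

In this section, we dualize \eqref{maxmin} and construct our states. Let $\rho,\sigma\succ0$ and fix $U,V$. As in \cite{HML}, we attach multipliers $u,v$ to the marginal constraints and keep the redundant constraint $\sum_{ij}\pi_{ij}=1$. The minimax theorem on the simplex and the Gibbs variational principle give
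\[
\min_{\pi\in\Pi(r,c)}\KL(\pi\|q)=\sup_{u,v}\ r^\top u+c^\top v-\log\sum_{ij}q_{ij}e^{u_i+v_j}.
\]
Each frame now merges with its potential. Put $X=U\operatorname{Diag}(e^u)U^\dagger$ and $Y=V\operatorname{Diag}(e^v)V^\dagger$. Every positive definite matrix has this form, so
\begin{equation}\label{dual}
G_n(\rho,\sigma)=\sup_{X,Y\succ0}g_n(X,Y),
\end{equation}
where
\[
g_n(X,Y):=\Tr\rho_A^{\otimes n}\log X+\Tr\rho_B^{\otimes n}\log Y-\log\Tr\sigma^{\otimes n}(X\otimes Y).
\]
The one-party case is the variational formula for the measured relative entropy \cite{BFT}.

\begin{lemma}[Achievability]\label{lem:achieve}
Every exponent below $\G(\rho,\sigma)$ is achieved with vanishing type I error and one classical bit from each party.
\end{lemma}
\begin{proof}
Fix $n,X,Y$ and $\eta>0$. Split the copies into $k$ blocks of length $n$, discarding fewer than $n$ copies. Alice measures $\log X$ on each block and reports whether the average outcome is at least $\Tr\rho_A^{\otimes n}\log X-\eta$. Bob does the same with $Y$ and $\rho_B$. The tester accepts $\rho$ if both reports are positive. Under $\rho$, this has probability tending to one by the law of large numbers. Under $\sigma$, Markov's inequality for the exponential of the sum of all outcomes bounds the probability by $e^{-k(g_n(X,Y)-2\eta)}$. Now apply \eqref{dual}.
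\end{proof}

We next define an upper bound that covers all zero-rate protocols.

\begin{definition}\label{def:exponent}
Let $\mathcal T_n(D)$ be the set of operators $0\preceq T\preceq I$ on $A^nB^n$ of the form
\begin{equation}\label{test}
T=\sum_{j=1}^{D^2}\bra{\Phi_D}X_j\otimes Y_j\ket{\Phi_D},\qquad 0\preceq X_j,Y_j\preceq I,
\end{equation}
where $X_j$ acts on $A^n\otimes\C^D$ and $Y_j$ acts on $B^n\otimes\C^D$. Let $\Theta(\rho,\sigma)$ be the supremum of $\limsup_n-\frac1n\log\Tr\sigma^{\otimes n}T_n$ over all sequences $T_n\in\mathcal T_n(D_n)$ with $\log D_n=o(n)$ and $\liminf_n\Tr\rho^{\otimes n}T_n>0$. A \emph{zero-rate exponent} is any function $\theta$ on pairs of positive definite states with $\G\le\theta\le\Theta$.
\end{definition}

\begin{remark}\label{rem:models}
Suppose that Alice sends a $D$-dimensional quantum system to a tester who holds all of $B^n$. Replace the transmission by teleportation, and let $j$ be her Bell outcome. The operator for accepting $\rho$ then has the form \eqref{test}. The same holds for an interactive protocol that exchanges $\log_2D$ qubits in total, with $j$ the transcript of Bell outcomes. By Lemma \ref{lem:achieve}, all the exponents of \cite{SHCB} are therefore zero-rate exponents in our sense. The messages may be classical or quantum, the type I level may be fixed in $(0,1)$ or tend to zero, and either an upper or a lower limit in $n$ may be used.
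\end{remark}

Our construction comes from the form of $g_n$. If Alice's null state is $\ket0$, tilting the top eigenvector of $X$ from $\ket0$ to $\ket0\pm\delta\ket1$ hardly changes the first term. A suitable alternative makes the last term depend strongly on the signs of the two parties' tilts. These signs can then serve as answers in a game, although they are never transmitted.

Each party has the space
\[
\mathcal H:=(\C^4\otimes\C^2)\oplus\C^2,\qquad\dim\mathcal H=10.
\]
The first summand holds a question and a qubit to be tilted. The second holds half of an entangled pair. The parameters are
\begin{equation}\label{params}
s\in(0,4],\quad\lambda\in(0,\tfrac12],\quad\Lambda\ge1,\quad p,\delta\in(0,1),\quad\nu\in(0,\tfrac12).
\end{equation}
For $a=\pm1$, let $\psi_a:=(\ket0+a\delta\ket1)/\sqrt{1+\delta^2}$ and $\chi_a:=(\ket0+a\delta^{-1}\ket1)/2$. Then
\begin{equation}\label{biorth}
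\chi_{1}+\chi_{-1}=\ket0,\qquad\chi_a^\dagger\psi_b=\mathbf 1\{a=b\}/\sqrt{1+\delta^2}.
\end{equation}
With the weight $w(z):=1+\lambda f_s(z)+\Lambda\iota(z)\ge\frac12$, define on the first summands
\[
\rho_0:=\frac14\sum_x\big[\ket x\ket0\big]\otimes\big[\ket x\ket0\big],\qquad
\sigma_0:=\frac1{16}\sum_{z}w(z)\big[\ket x\chi_a\big]\otimes\big[\ket y\chi_b\big].
\]
With $\Phi_2$ placed on the second summands, our states are
\begin{equation}\label{states}
\begin{aligned}
\rho&:=(1-\nu)\big(p\rho_0+(1-p)[\Phi_2]\big)+\nu I/100,\\
\tilde\sigma&:=(1-\nu)\big(p\sigma_0+(1-p)[\Phi_2]\big)+\nu I/100,\qquad Z:=\Tr\tilde\sigma,\qquad\sigma:=\tilde\sigma/Z.
\end{aligned}
\end{equation}
Both $\rho$ and $\sigma$ are positive definite, and their entries are rational functions of the parameters. We call the three terms of these mixtures the \emph{game}, \emph{pair} and \emph{noise} terms. Taking $p$ small supplies arbitrarily many entangled pairs per game in a fixed dimension.

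\section{Analysis of the Exponent}\label{sec:analysis}

In this section, we show that the exponent of \eqref{states} detects whether $4/s$ is an integer. The lower bound comes from an explicit point of the dual problem \eqref{dual}.

\begin{lemma}[Lower bound]\label{lem:lower}
Let $s=4/k$ with $k$ a positive integer. For all $\lambda,\Lambda$ as in \eqref{params} and all $\kappa>0$, there are $p,\delta,\nu$ as in \eqref{params} with $\G(\rho,\sigma)>\log Z-\kappa p$.
\end{lemma}
\begin{proof}
Choose an integer $t\ge1$ with $k2^{-t}\le\kappa/2$. Define real symmetries $S_1,\dots,S_4$ on $t$ qubits as $\lfloor2^t/k\rfloor$ copies of those in Lemma \ref{lem:four}, extended by the identity on the remaining dimensions. Let $E_{x,a}:=(I+aS_x)/2$. If both players use these projections on $\Phi_2^{\otimes t}$, then $\E\,\iota=0$ and
\[
\E f_s=\frac{\Tr(S_1+\dots+S_4-sI)^2}{64\cdot2^t}\le k2^{-t}.
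\]
Hence $\E\,w\le1+\kappa/2$.

Put $p=1/(2t+2)$ and $\delta=1/n$, and for the moment let $\nu=0$. The space $\mathcal H^{\otimes n}$ is an orthogonal sum of sectors, indexed by the set $\mathcal J$ of positions that lie in the first summand. If $(t+1)|\mathcal J|\le n$, assign to each position in $\mathcal J$ its own $t$ positions outside $\mathcal J$, by a rule depending only on $\mathcal J$. On this sector, let $P$ be the tensor product over $\mathcal J$ of the projections
\[
\sum_{x,a}\big[\ket x\psi_a\big]\otimes E_{x,a},
\]
where $E_{x,a}$ acts on the assigned qubits, and let $P$ act as the identity on the unused qubits. On all other sectors put $P=0$. Then $P$ is a projection.

Under $\rho_A^{\otimes n}$, the size $|\mathcal J|$ is binomial with mean $pn$, and it exceeds $2pn=n/(t+1)$ with probability at most $e^{-pn/3}$. Otherwise $P$ has expectation $(1+\delta^2)^{-|\mathcal J|}\ge1-n\delta^2$. Therefore
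\begin{equation}\label{lower1}
\Tr\rho_A^{\otimes n}(I-P)\le e^{-pn/3}+1/n.
\end{equation}
In $\tilde\sigma^{\otimes n}$, the two parties have the same $\mathcal J$. By \eqref{biorth}, each game position contributes a factor $(1+\delta^2)^{-2}\,\E\,w$, so
\begin{equation}\label{lower2}
\Tr\tilde\sigma^{\otimes n}(P\otimes P)\le\sum_{\mathcal J}p^{|\mathcal J|}(1-p)^{n-|\mathcal J|}(1+\kappa/2)^{|\mathcal J|}\le e^{\kappa pn/2}.
\end{equation}
Take $X:=P+e^{-n^{3/2}}(I-P)\succ0$. Then $X\otimes X\preceq P\otimes P+e^{-n^{3/2}}I$. Since $Z=O(n^4)$, we have $e^{-n^{3/2}}Z^n\le1$ for large $n$. As $\rho_A=\rho_B$, the bounds \eqref{lower1} and \eqref{lower2} give
\[
g_n(X,X)-n\log Z\ge-2n^{3/2}\big(e^{-pn/3}+1/n\big)-\log\big(e^{\kappa pn/2}+1\big).
\]
The right side exceeds $-\kappa pn$ for large $n$. Fix such an $n$. The left side is continuous in $\nu$, so it still exceeds $-\kappa pn$ for some $\nu\in(0,\frac12)$. The claim follows from \eqref{dual}.
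\end{proof}

The upper bound is harder, because a general test need not choose a definite sign at each position. By \eqref{biorth}, acceptance under the null constrains only the \emph{sum} of the amplitudes of the answers. The amplitudes themselves may be large, may cancel, and need not form a measurement. The next lemma shows that this freedom does not close the gap. In it, $x,y\in\{1,2,3,4\}^N$ are independent and uniform, $a,b\in\{\pm1\}^N$, and $w^N(z):=\prod_iw(z_i)$.

\begin{lemma}[Amplitude bound]\label{lem:amp}
Suppose that $4/s$ is not an integer. There are $\lambda,\Lambda$ as in \eqref{params}, $h>0$ and $N_0$ such that the following holds for all $N\ge N_0$ and $m\ge1$. Let $K_{x,a}$ and $L_{y,b}$ be matrices of a common size, with $m$ columns and at least $m$ rows, such that $K_x:=\sum_aK_{x,a}$ and $L_y:=\sum_bL_{y,b}$ are contractions. Put
\[
\alpha:=\frac1m\E_x\|K_xL_x^\dagger\|_2^2,\qquad
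\beta:=\frac1m\E_{x,y}\sum_{a,b}w^N(z)\|K_{x,a}L_{y,b}^\dagger\|_2^2.
\]
If $\alpha\ge e^{-hN}$, then $\beta\ge e^{hN}$.
\end{lemma}
\begin{proof}
Take $\tau,\gamma,\ell,c_0$ from Lemmas \ref{lem:gap} and \ref{lem:conc}, and set
\[
\bar\lambda:=\min\{\gamma/4,\ c_0/20\},\qquad\lambda:=\bar\lambda/(\tau+1),\qquad h:=\bar\lambda\gamma/40.
\]
Choose $\zeta\in(0,\frac14)$ so that the binary entropy of $2\zeta$ is at most $h/2$. The size $J$ of a Hamming ball of radius $2\zeta N$ in $\{\pm1\}^N$ then satisfies $J^2\le e^{hN}$. Choose $\Lambda\ge\tau$ with $\Lambda^\zeta\ge32e^3$.

Call $z$ \emph{good} if $\sum_i\ell(z_i)>\gamma N/2$, and \emph{bad} otherwise. We have $w\ge1+\bar\lambda\ell$ and $|\ell|\le1$, so $\log w\ge\bar\lambda\ell-\bar\lambda^2$. Hence
\begin{equation}\label{weights}
w^N(z)\ge e^{-2\bar\lambda N}\ \text{ for all }z,\qquad w^N(z)\ge e^{10hN}\ \text{ for good }z.
\end{equation}
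Let $M_{xy}$ be the block matrix whose $(a,b)$ block is $M_{xy}^{ab}:=K_{x,a}L_{y,b}^\dagger$. Assume that $\alpha\ge e^{-hN}$ and $\beta<e^{hN}$. We derive a contradiction for all $N$ above a threshold that depends only on the constants just chosen.

\smallskip\noindent\emph{Step 1: $M_{xx}$ has many singular values that are not small.}
For a matrix $M$ with singular values $s_i(M)$, put
\[
\phi(M):=\sum_i\min\{s_i(M),1\}=\min_R\big(\rank R+\|M-R\|_1\big).
\]
For the equality, use $s_{i+\rank R}(M)\le s_i(M-R)$ in one direction, and let $R$ be the part of $M$ with singular values above $1$ in the other. Thus $\phi$ is subadditive, and it is bounded by both the rank and the trace norm. It is also additive on direct sums and does not increase on passing to a submatrix.

Call $(a,b)$ \emph{near} if the Hamming distance is at most $\zeta N$, and \emph{far} otherwise. Let $\Delta_x:=\sum_{\rm far}\|M_{xx}^{ab}\|_1$. The event $x=y$ has probability $4^{-N}$, and on it every far pair has $w^N\ge2^{-N}\Lambda^{\zeta N}$. There are at most $4^N$ blocks, each of rank at most $m$. The Cauchy--Schwarz inequality therefore gives
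\begin{equation}\label{far}
\E_x\Delta_x\le\Big(4^Nm\,\E_x\sum_{\rm far}\|M_{xx}^{ab}\|_2^2\Big)^{1/2}\le m\big(32^N\Lambda^{-\zeta N}\beta\big)^{1/2}\le me^{-N}.
\end{equation}

Let $M'_x$ be $M_{xx}$ with its far blocks set to zero, so that $\phi(M'_x)\le\phi(M_{xx})+\Delta_x$. Color $\{\pm1\}^N$ greedily with $J$ colors so that distinct words of one color are at distance greater than $2\zeta N$. The block rows of $M'_x$ of one color have disjoint column supports. They form a direct sum, so their $\phi$-values add up to at most $\phi(M'_x)$. Each block row contains at most $J$ near blocks. Summing over the colors, we get $\sum_{\rm near}\phi(M_{xx}^{ab})\le J^2\phi(M'_x)$. Since $K_xL_x^\dagger=\sum_{a,b}M_{xx}^{ab}$ is a contraction,
\[
\|K_xL_x^\dagger\|_2^2\le\phi(K_xL_x^\dagger)\le J^2\big(\phi(M_{xx})+2\Delta_x\big).
\]
Averaging and using \eqref{far}, we obtain for large $N$
\begin{equation}\label{many}
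\frac1m\E_x\phi(M_{xx})\ge e^{-2hN}-2e^{-N}\ge\mu,\qquad\text{where }\mu:=\tfrac12e^{-2hN}.
\end{equation}

\smallskip\noindent\emph{Step 2: scaling and truncation.}
Let $R:=\E_x\sum_aK_{x,a}^\dagger K_{x,a}$. Replace $K_{x,a}$ by $K_{x,a}R^{-1/2}$ and $L_{y,b}$ by $L_{y,b}R^{1/2}$, with the inverse taken on the support of $R$. Every $K_{x,a}$ vanishes on $\ker R$, so $M_{xy}$ is unchanged. The contraction hypothesis is not used again.

Stack the new matrices $K_{x,a}$ vertically, and write the result as $V_xA_x$, with $V_x$ an isometry and $A_x\succeq0$ of size $m\times m$. In the same way, write the stack of the $L_{y,b}$ as $W_yB_y$. Then $M_{xy}=V_xA_xB_yW_y^\dagger$. The matrix $\E_xA_x^2$ is the projection onto the support of $R$, which contains the support of each $B_y$. By \eqref{weights},
\begin{equation}\label{traces}
\E_x\Tr A_x^2\le m,\qquad\E_y\Tr B_y^2=\E_{x,y}\|M_{xy}\|_2^2\le mQ,\qquad\text{where }Q:=e^{3\bar\lambda N}.
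\end{equation}

Put $C:=(4Q/\mu)^{1/2}$. Obtain $\tilde A_x$ and $\tilde B_y$ from $A_x$ and $B_y$ by replacing each eigenvalue larger than $C$ by zero. By \eqref{traces}, the rank of $A_xB_x-\tilde A_x\tilde B_x$ has mean at most $m(1+Q)/C^2\le m\mu/2$. So \eqref{many} gives $\E_x\|\tilde A_x\tilde B_x\|_1\ge m\mu/2$. Let $\bar A:=\E_x\tilde A_x^2$ and $\bar B:=\E_y\tilde B_y^2$. Joint concavity of the fidelity gives $F(\bar A,\bar B)\ge m\mu/2$. This lets us pass from equal questions to independent ones:
\begin{equation}\label{indep}
\E_{x,y}\Tr\tilde A_x^2\tilde B_y^2=\|\bar A^{1/2}\bar B^{1/2}\|_2^2\ge\frac{F(\bar A,\bar B)^2}{m}\ge\frac{m\mu^2}4.
\end{equation}

\smallskip\noindent\emph{Step 3: comparison with a strategy.}
Let $\tilde M_{xy}:=V_x\tilde A_x\tilde B_yW_y^\dagger$. On families of block matrices, use the inner product $\langle\tilde M,M\rangle:=\frac1m\E_{x,y}\Tr\tilde M_{xy}^\dagger M_{xy}$ and its norm $\|\cdot\|$. The subscripts ``good'' and ``bad'' mean that only the blocks with such $z$ are kept. Since $\tilde A_xA_x=\tilde A_x^2$ and $B_y\tilde B_y=\tilde B_y^2$, inequality \eqref{indep} gives
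\begin{equation}\label{inner}
\langle\tilde M,M\rangle=\|\tilde M\|^2\ge\mu^2/4.
\end{equation}
Let $V_{x,a}$ and $W_{y,b}$ be the blocks of $V_x$ and $W_y$, and define
\[
E_{x,a}:=C^{-2}\tilde A_xV_{x,a}^\dagger V_{x,a}\tilde A_x,\qquad E'_{y,b}:=C^{-2}\tilde B_yW_{y,b}^\dagger W_{y,b}\tilde B_y.
\]
Then $\|\tilde M_{xy}^{ab}\|_2^2=C^4\Tr E_{x,a}E'_{y,b}$. Moreover, $\sum_aE_{x,a}\preceq I$ and $\sum_bE'_{y,b}\preceq I$. Complete each family to a measurement by adding the remainder to one outcome, which can only increase these traces. Measuring $E_{x,a}$ and $(E'_{y,b})^\top$ on $\Phi_m$ is an $N$-round strategy with answer probabilities $\frac1m\Tr E_{x,a}E'_{y,b}$. Lemma \ref{lem:conc} yields $\|\tilde M_{\rm bad}\|^2\le C^4e^{-c_0N}$. Splitting \eqref{inner} into its good and bad parts and using $\|M\|^2\le Q$, we find
\[
\|\tilde M\|^2\le\|\tilde M\|\,\|M_{\rm good}\|+4\mu^{-1}Q^{3/2}e^{-c_0N/2}.
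\]
Because $\frac92\bar\lambda+6h<c_0/2$, the last term is at most $\mu^2/8\le\|\tilde M\|^2/2$ for large $N$. Hence $\|M_{\rm good}\|\ge\|\tilde M\|/2\ge\mu/4$. By \eqref{weights},
\[
\beta\ge e^{10hN}\|M_{\rm good}\|^2\ge e^{6hN}/64.
\]
For large $N$, this contradicts $\beta<e^{hN}$.
\end{proof}

We now apply this bound to an arbitrary zero-rate test.

\begin{lemma}[Upper bound]\label{lem:upper}
Suppose that $4/s$ is not an integer. There are $\lambda,\Lambda$ as in \eqref{params} and $\kappa>0$ such that $\Theta(\rho,\sigma)\le\log Z-\kappa p$ for all $p,\delta,\nu$ as in \eqref{params}.
\end{lemma}
\begin{proof}
Take $\lambda,\Lambda,h$ from Lemma \ref{lem:amp}. Let $T_n\in\mathcal T_n(D_n)$ with $\log D_n=o(n)$, and suppose that $\Tr\rho^{\otimes n}T_n\ge2\alpha_0>0$ for large $n$.

Expand $\rho^{\otimes n}$ and $\tilde\sigma^{\otimes n}$ over patterns in $\{\text{game},\text{pair},\text{noise}\}^n$. By \eqref{states}, the two expansions have the same coefficients, and these form a probability distribution. For a pattern, let $N$ be its number of game positions. Let $\alpha'\in[0,1]$ and $\beta'\ge0$ be the traces of $T_n$ against the corresponding tensor products in the two expansions. Then $\alpha'\ge\alpha_0$ with probability at least $\alpha_0$. By Markov's inequality, $\beta'>2\E\beta'/\alpha_0$ with probability at most $\alpha_0/2$. Also, $N<pn/3$ with probability tending to zero. So for large $n$ there is a pattern with
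\begin{equation}\label{pattern}
N\ge pn/3,\qquad\alpha'\ge\alpha_0,\qquad\beta'\le\frac2{\alpha_0}\Tr\tilde\sigma^{\otimes n}T_n.
\end{equation}
Fix it, and choose a term $j$ of \eqref{test} that contributes at least $\alpha_0/D_n^2$ to $\alpha'$.

Take the normalized partial traces of $X_j$ and $Y_j$ over the noise positions. Compress the other positions to the summands of $\mathcal H$ named by the pattern, and the question registers to strings $x$ and $y$. This gives operators $0\preceq X^{(x)},Y^{(y)}\preceq I$ on $(\C^2)^{\otimes N}\otimes\C^m$. Here $\C^m$ collects the pair positions and $\C^{D_n}$, and the shared state on these registers is $\Phi_m$. With $\chi_a:=\bigotimes_i\chi_{a_i}$ and a bar for complex conjugation, put
\[
K_{x,a}:=(X^{(x)})^{1/2}(\chi_a\otimes I_m),\qquad L_{y,b}:=\overline{(Y^{(y)})^{1/2}(\chi_b\otimes I_m)}.
\]
By \eqref{biorth}, $\sum_a\chi_a=\ket0^{\otimes N}$, so $K_x$ and $L_y$ are contractions. The identity $\|(K\otimes\overline L)\Phi_m\|^2=\frac1m\|KL^\dagger\|_2^2$ shows that $\alpha$ and $\beta$ in Lemma \ref{lem:amp} are exactly the contributions of term $j$ to $\alpha'$ and $\beta'$.

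For large $n$, we have $N\ge N_0$ and $\alpha\ge\alpha_0/D_n^2\ge e^{-hN}$. Thus $\beta'\ge\beta\ge e^{hN}$, and \eqref{pattern} gives
\[
\Tr\sigma^{\otimes n}T_n\ge\frac{\alpha_0}2Z^{-n}e^{hpn/3}.
\]
This proves the claim with $\kappa=h/3$.
\end{proof}

The two bounds combine to give our main result.

\begin{theorem}\label{thm:main}
Let $\theta$ be any zero-rate exponent on pairs of positive definite states on $\C^{10}\otimes\C^{10}$. Then the set of positive integers is definable without parameters in $(\R_{\exp},\theta)$. Consequently, $\theta$ has no finite-letter formula, and the first-order theory of $(\R_{\exp},\theta)$ is undecidable.
\end{theorem}
\begin{proof}
With the ranges \eqref{params} and the states \eqref{states}, consider
\[
\mathcal S:=\big\{s\in(0,4]\ \big|\ \forall\lambda\ \forall\Lambda\ \forall\kappa>0\ \ \exists p\ \exists\delta\ \exists\nu:\ \theta(\rho,\sigma)>\log Z-\kappa p\big\}.
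\]
The number $Z$ and the entries of $\rho$ and $\sigma$ are rational functions of the parameters, with rational coefficients. Hence $\mathcal S$ is definable without parameters in $(\R_{\exp},\theta)$. Since $\G\le\theta\le\Theta$, Lemmas \ref{lem:lower} and \ref{lem:upper} show that
\[
\mathcal S=\{4/k\mid k=1,2,3,\dots\}.
\]
So the positive integers are definable, and the theory interprets arithmetic. If $\theta$ were definable in an o-minimal expansion of $\R_{\exp}$, then $\mathcal S$ would be too. This is impossible, because $\mathcal S$ is infinite and contains no interval.
\end{proof}

\begin{remark}
The earlier negative result \cite{SHCB} excludes the one formula \eqref{candidate}, for classical messages. Theorem \ref{thm:main} excludes all finite-letter formulas, in all the models of Remark \ref{rem:models}. It applies equally to the regularized transport value $\G$ itself. The same proof works for all local dimensions $d_A,d_B\ge10$: embed $\mathcal H$ in each local space and use $I/(d_Ad_B)$ as the noise term.
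\end{remark}

\section{Conclusion}\label{sec:con}

We have shown that the transport formula \eqref{classical} for zero-rate testing has no finite-letter extension to quantum sources. This holds in a fixed dimension and for states of full rank. Dualizing the inner transport problem turns measurement bases into answers of a game, and we proved that neither superpositions of answers nor a sublinear number of qubits can close the gap of that game.

Our theorem does not say that the exponent is uncomputable, and it does not exclude expressions with auxiliary systems of unbounded dimension. The construction also needs entanglement in the alternative. It therefore does not decide whether a finite-letter formula exists for separable or classical-quantum sources.

\appendix
\section{On the Four-Question Game}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:four}]
Suppose that $S_1+\dots+S_4=sI$, and let $\Sigma$ be the spectrum of $S:=S_1+S_2$. Since $\|S\|\le2$ and $\|sI-S\|\le2$, we have $\Sigma\subset[s-2,2]$. The operator $S_1-S_2$ anticommutes with $S$, and its square is $4I-S^2$. Applying it to approximate eigenvectors gives the first implication below. The same argument for $sI-S=S_3+S_4$ gives the second:
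\[
t\in\Sigma,\ t\ne2\ \Longrightarrow\ -t\in\Sigma,\qquad\quad t\in\Sigma,\ t\ne s-2\ \Longrightarrow\ 2s-t\in\Sigma.
\]
Pick $t_0\in\Sigma$, and let $t_+$ and $t_-$ be the largest and smallest elements of $\Sigma\cap(t_0+s\mathbb Z)$. If $t_+\notin\{2,2-s\}$, the two implications give $t_++2s\in\Sigma$. If $t_-\notin\{s-2,2s-2\}$, they give $t_--2s\in\Sigma$ when applied in the opposite order. Both conclusions are impossible. Hence $2\equiv t_0\equiv-2\pmod s$, and $4/s$ is an integer.

Now let $s=4/k$. The scalar $2$ is a sum of two symmetries. So is $\operatorname{Diag}(t,-t)$ for $|t|\le2$: take the two reflections with diagonal $(t/2,-t/2)$ and off-diagonal entries $\pm\sqrt{1-t^2/4}$. For $1\le j\le k$, put
\[
t_j:=(-1)^{j-1}\big(2-2s\lfloor j/2\rfloor\big)\in[-2,2].
\]
Then $t_1=2$, $t_{2i}=-t_{2i+1}$, and $t_k=2$ if $k$ is even. Also $s-t_{2i-1}=(2i-1)s-2\in[-2,2]$, $s-t_{2i}=-(s-t_{2i-1})$, and $s-t_k=2$ if $k$ is odd. Thus $\operatorname{Diag}(t_j)$ and $sI-\operatorname{Diag}(t_j)$ are each a sum of two real symmetries.
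\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
If the claim fails, then for each integer $\tau\ge1$ there is a strategy with $\E(f_s+\tau\iota)\le1/\tau$. It satisfies $\E f_s\le1/\tau$ and $\E\,\iota\le2/\tau$. After dilation to projective measurements, it defines a state on the full group $C^*$-algebra of $\mathbb Z_2^{*4}\times\mathbb Z_2^{*4}$. Take a weak-$*$ cluster point of these states and its GNS representation. We obtain a unit vector $\xi$ and symmetries $S_x,S'_y$ with $S_xS'_y=S'_yS_x$, for which $\E\,\iota=0$ and $\E f_s\le0$.

Since $64\,\E\,\iota=\sum_x\|S_x\xi-S'_x\xi\|^2$, we have $S_x\xi=S'_x\xi$ for all $x$. With $R:=\sum_xS_x-sI$, this gives $\|R\xi\|^2=64\,\E f_s\le0$. For a word $W$ in the $S_x$, we have $W\xi=W'\xi$, where $W'$ is the reversed word in the $S'_x$. Hence $RW\xi=W'R\xi=0$. The closed span of the vectors $W\xi$ is nonzero and invariant under the $S_x$, and on it they sum to $sI$. This contradicts Lemma \ref{lem:four}.
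\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
The first part follows \cite{JPY}, and the second is a moment argument in the spirit of \cite{IK}. A \emph{rectangle} is an event of the form $\mathcal E=\{(x,a)\in\mathcal E_A,\ (y,b)\in\mathcal E_B\}$. We claim that
\begin{equation}\label{rect}
\Pr[\mathcal E]\ge e^{-\eta N}\quad\Longrightarrow\quad\E\Big[\frac1N\sum_i\ell(z_i)\ \Big|\ \mathcal E\Big]\ge\gamma-4\sqrt\eta.
\end{equation}

Purify the shared state. Let Alice prepare $2^{-N}\sum_x\ket x\ket x$ and apply an isometry, controlled by $x$, that writes her answer into a register. Let Bob do the same. Project the resulting vector onto $\mathcal E$ and normalize it to obtain $\xi$. Let $\Gamma$ be the reduced operator on all of Bob's registers $B$ when only his projection is applied, so that $\Tr\Gamma\le1$. The reduced state of $\xi$ on one copy of $x$ and on $B$ satisfies
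\[
\xi_{xB}\preceq e^{\eta N}(I/4)^{\otimes N}\otimes\Gamma.
\]
By operator monotonicity of the logarithm, the conditional entropy obeys $N\log4-H(x|B)\le\eta N$. Strong subadditivity gives $H(x|B)\le\sum_iH(x_i|B)$. Hence the numbers $\epsilon_i:=\KL(\xi_{x_iB}\|(I/4)\otimes\xi_B)$ have sum at most $\eta N$.

Fix $i$, and let $P_t$ project onto $x_i=t$. For states, $2(1-F)\le-2\log F\le\KL$. Uhlmann's theorem, applied for each $t$, therefore provides unitaries $U_t$ on Alice's registers with
\[
\sum_{t=1}^4\|P_t\xi-\tfrac12U_t\xi\|^2=2-2F\big(\xi_{x_iB},(I/4)\otimes\xi_B\big)\le\epsilon_i.
\]
Define $P'_{t'}$, $U'_{t'}$ and $\epsilon'_i$ in the same way for Bob. We have
\[
P_tP'_{t'}\xi-\tfrac14U_tU'_{t'}\xi=P'_{t'}\big(P_t\xi-\tfrac12U_t\xi\big)+\tfrac12U_t\big(P'_{t'}\xi-\tfrac12U'_{t'}\xi\big).
\]
So the unit vectors $\bigoplus_{t,t'}P_tP'_{t'}\xi$ and $\bigoplus_{t,t'}\frac14U_tU'_{t'}\xi$ are at distance at most $\sqrt{\epsilon_i}+\sqrt{\epsilon'_i}$. Measure the label $(t,t')$ and the registers $a_i,b_i$. The first vector yields the law of $z_i$ given $\mathcal E$. The second yields the law of a one-round strategy with shared state $\xi$. Since $|\ell|\le1$,
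\[
\E[\ell(z_i)\mid\mathcal E]\ge\gamma-2\sqrt{\epsilon_i}-2\sqrt{\epsilon'_i}.
\]
Averaging over $i$ and using concavity of the square root proves \eqref{rect}.

Now let $\eta:=(\gamma/16)^2$ and $\omega:=\frac1{2N}\sum_i(1-\ell(z_i))\in[0,1]$. Put $\mu_1:=\frac12(1-\frac34\gamma)$ and $\mu_2:=\frac12(1-\frac12\gamma)$, so that $\mu_1<\mu_2$ and $\mu_2\ge\frac14$. By \eqref{rect}, $\E[\omega\mid\mathcal E]\le\mu_1$ for every rectangle of probability at least $e^{-\eta N}$. Expand $\omega^j$ as an average over index tuples $(i_1,\dots,i_j)$. For each tuple, the values of $z_{i_1},\dots,z_{i_j}$ split the sample space into at most $64^j$ rectangles, and the corresponding product is constant on each. It follows that
\[
\E\,\omega^{j+1}\le\mu_1\E\,\omega^j+64^je^{-\eta N}.
\]
By induction, $\E\,\omega^j\le\mu_1^j+64^je^{-\eta N}$. The event in the lemma is $\{\omega\ge\mu_2\}$, and Markov's inequality bounds its probability by
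\[
(\mu_1/\mu_2)^j+256^je^{-\eta N}.
\]
For $j=\lfloor\eta N/12\rfloor$, both terms decay exponentially in $N$, at rates that depend only on $\gamma$.
\end{proof}

\end{document}
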